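\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\widehat{\gamma}_{1}}
\newcommand{\ox}{\overline{\xi}}
\begin{document}

\begin{center}
{\Large\textbf{Exact rates of convergence for the Lynden-Bell integral estimator of the tail index of right-truncated data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Haouas, Necir, Meraghni and Brahimi [arXiv:1611.05147] showed that the Lynden-Bell integral estimator of a tail index $\gamma_1$, computed from the $k$ largest observations, is asymptotically normal when the truncating variable has a larger index $\gamma_2$. We sharpen this limit theorem into a uniform expansion of the distribution function, with an explicit leading term, and we do so for every pair $(\gamma_1,\gamma_2)$. For power tails, the distance to the limit law has exact order $k^{-1/2}$ if $\gamma_2>2\gamma_1$, $k^{-1/2}\log^4k$ if $\gamma_2=2\gamma_1$, and $k^{-(\gamma_2-\gamma_1)/(2\gamma_1)}(\log k)^{1+\gamma_2/\gamma_1}$ if $\gamma_1<\gamma_2<2\gamma_1$. It has exact order $1/\log k$ if $\gamma_2\le\gamma_1$, the limit being stable when $\gamma_2<\gamma_1$. For $\gamma_1<\gamma_2$, the expansion needs only first-order regular variation and holds for every intermediate sequence $k$.

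\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables (rv's) with continuous distribution functions (df's) $\bF$ and $\bG$. Out of $N$ independent copies of $(\mathbf X,\mathbf Y)$, only those with $\mathbf X\le\mathbf Y$ are recorded. The tails $\oF:=1-\bF$ and $\oG:=1-\bG$ are supposed to satisfy, for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\lim_{t\to\infty}\frac{\oF(tx)}{\oF(t)}=x^{-1/\gamma_1},\qquad
\lim_{t\to\infty}\frac{\oG(tx)}{\oG(t)}=x^{-1/\gamma_2}.
\end{equation}
Write $\mathbb U_K(t)$ for the quantile of order $1-1/t$ of a df $K$. We say that $\bF$ satisfies the second-order condition with parameter $\tau_1\le0$ if
\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{\mathbb U_{\bF}(tx)/\mathbb U_{\bF}(t)-x^{\gamma_1}}{\mathbf A_{\bF}(t)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad x>0,
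\end{equation}
where $\mathbf A_{\bF}\to0$ is ultimately of constant sign and the case $\tau_1=0$ is understood by continuity. The same condition for $\bG$ involves $\gamma_2$, $\tau_2$ and $\mathbf A_{\bG}$. We set $A_1:=\mathbf A_{\bF}(1/\oF)$ and $A_2:=\mathbf A_{\bG}(1/\oG)$.\medskip

\noindent Given their number $n$, the recorded pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$. We argue conditionally on $n$ and let $n\to\infty$; convergence in distribution then also holds unconditionally as $N\to\infty$. With $p:=\PP(\mathbf X\le\mathbf Y)$, the df of $X$ is $F(x)=p^{-1}\int_0^x\oG\,d\bF$, and its tail index is $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. The function $C(x):=\PP(X\le x\le Y)=p^{-1}\bF(x)\oG(x)$ has empirical version $C_n(x):=n^{-1}\sum_i\one(X_i\le x\le Y_i)$, and the estimator of Lynden-Bell (1971) is
\[
\bF_n(x):=\prod_{i:X_i>x}\Big(1-\frac1{nC_n(X_i)}\Big).
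\]
Let $X_{1:n}\le\dots\le X_{n:n}$ be the ordered $X_i$. Throughout, $k=k_n$ is an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$, and $t_n:=\mathbb U_F(n/k)$. The object of this paper is
\[
\hg:=\sum_{i=1}^k\frac{\bF_n(X_{n-i+1:n})}{C_n(X_{n-i+1:n})}\log\frac{X_{n-i+1:n}}{X_{n-k:n}}\Bigg/\sum_{i=1}^k\frac{\bF_n(X_{n-i+1:n})}{C_n(X_{n-i+1:n})},
\]
which is the estimator of Hill (1975) when nothing is truncated.\medskip

\noindent Gardes and Stupfler (2015) were the first to estimate $\gamma_1$ in this model, by combining two Hill estimators. Worms and Worms (2016) introduced the version of $\hg$ with a deterministic threshold and proved its asymptotic normality, with a second-order condition on $\bF$ only. Benchaira et al.\ (2016a) treated a random threshold, with the estimator of Woodroofe (1985) in place of $\bF_n$. The statistic $\hg$ itself was studied by Haouas et al.\ (2016). They assume that $\gamma_1<\gamma_2$, that both second-order conditions hold with $\tau_1,\tau_2<0$, that $\sqrt kA_1(t_n)\to\lambda$ and that
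\begin{equation}\label{add}
k^{1+\gamma_1/(2\gamma)}/n\to0.
\end{equation}
With $a:=\gamma_1/(\gamma_1+\gamma_2)$, their conclusion reads
\begin{equation}\label{CLT}
\sqrt k(\hg-\gamma_1)\overset{\mathcal D}{\to}\mathcal N\Big(\frac{\lambda}{1-\tau_1},\sigma^2\Big),\qquad \sigma^2:=\gamma^2\,\frac{a^2+(1-a)^2}{(1-2a)^3}.
\end{equation}
Kernel, bias-reduced and semiparametric variants are due to Benchaira et al.\ (2016b), Haouas et al.\ (2019) and Mancer et al.\ (2021). As far as we know, the published theory of these integral estimators is confined to $\gamma_1<\gamma_2$ and does not say how fast the limit law is approached. Edgeworth expansions are available for the Hill estimator on complete data (Cheng and Pan, 1998; Haeusler and Segers, 2007) and for the product-limit estimator at a fixed point (Hwang, 2001). They do not apply to $\hg$, whose weights are both estimated and heavy-tailed.\medskip

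\noindent We determine the exact rate and the leading error term for all $\gamma_1,\gamma_2>0$. There are five regimes, with transitions at $\gamma_2=2\gamma_1$ and $\gamma_2=\gamma_1$. As a by-product, \eqref{CLT} holds without \eqref{add} and without any second-order condition on $\bG$.

The main step is to replace $\hg$ by a sum of independent rv's, at a cost in Kolmogorov distance that is negligible with respect to the leading term, however slowly $k/n$ tends to zero. Several ingredients come from elsewhere. The martingale structure of the model and the link between its two product-limit estimators are in Keiding and Gill (1990) and He and Yang (1998). Controlling a nonlinear remainder through a concentration inequality is a known device, see Chen and Shao (2007). The form of the leading term for sums without a third moment goes back to Hall (1982). Rates of convergence of sums to stable laws, and their slowness outside the domain of normal attraction, are studied by de Haan and Peng (1999) and B\"orgers and Greengard (2018).

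Section \ref{sec2} contains the statements, Section \ref{sec3} evaluates them in Burr's model, and Section \ref{sec4} gives the proofs.

\section{\textbf{Main results}}\label{sec2}

\noindent Theorem \ref{T1} covers $\gamma_1<\gamma_2$ and Theorem \ref{T2} covers $\gamma_1\ge\gamma_2$. In both, $\hg$ is centered at the mean log-excess over the threshold, so that no bias condition is needed. Theorem \ref{T3} passes to the centering $\gamma_1$. For $x\ge t$, put
\[
\theta(t):=\int_t^\infty\log\frac yt\,\frac{d\bF(y)}{\oF(t)},\qquad
\omega_t(x):=\frac{p\overline F(t)}{\oF(t)\oG(x)},\qquad
\xi_t(x):=\omega_t(x)\Big(\log\frac xt-\theta(t)\Big).
\]
Let $\PP_t$ and $\EE_t$ refer to the law of $X$ given $X>t$. Then $\EE_t\omega_t(X)=1$ and $\EE_t\xi_t(X)=0$. Define
\[
Q_t(y):=\PP_t(\xi_t(X)>y),\qquad H_t(x):=\EE_t[\xi_t(X);X>x],\qquad \alpha:=\frac1a=1+\frac{\gamma_2}{\gamma_1}.
\]
When $\alpha>2$, the variance at threshold $t$ is
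\begin{equation}\label{sigt}
\sigma^2(t):=\EE_t\xi_t^2(X)+\oF(t)\int_t^\infty\frac{H_t^2}{\bF}\,d\omega_t,
\end{equation}
and it tends to $\sigma^2$ as $t\to\infty$. The standard normal df and density are denoted by $\Phi$ and $\phi$.

\begin{theorem}\label{T1}
Assume \eqref{RV} with $\gamma_1<\gamma_2$. For every intermediate sequence $k$, uniformly in $x\in\mathbb R$,
\[
\PP\left(\sqrt k\,\frac{\hg-\theta(X_{n-k:n})}{\sigma(X_{n-k:n})}\le x\right)=\Phi(x)+r_n\Psi(x)+o(r_n),
\]
where $r_n$ and $\Psi$ are as follows.

\noindent{\rm(i)} If $\gamma_2>2\gamma_1$, then $r_n=k^{-1/2}$ and $\Psi(x)=\big\{\frac{\mu_3}{6\sigma^3}(1-x^2)+\frac\nu\sigma x^2\big\}\phi(x)$, with
\[
\mu_3:=2\gamma^3\,\frac{1-3a^2+6a^3}{(1-3a)^4},\qquad \nu:=\gamma\,\frac{a(1-a)}{(1-2a)^2}.
\]

\noindent{\rm(ii)} If $\gamma_2=2\gamma_1$, then $r_n=\frac k2\int_0^1y^2Q_{t_n}(\sigma\sqrt k\,y)\,dy$ and $\Psi(x)=(1-x^2)\phi(x)$.

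\noindent{\rm(iii)} If $\gamma_1<\gamma_2<2\gamma_1$, then $r_n=kQ_{t_n}(\sigma\sqrt k)$ and
\[
\Psi(x)=\int_0^\infty\{\phi(x)-\phi(x-y)+xy\phi(x)\}\,y^{-\alpha}dy.
\]
In {\rm(ii)} and {\rm(iii)} we have $r_n=k^{1-\alpha/2+o(1)}$ and $\sqrt k\,r_n\to\infty$. If moreover $x^{1/\gamma_1}\oF(x)$ and $x^{1/\gamma_2}\oG(x)$ have finite positive limits, then, respectively,
\begin{equation}\label{explicit}
r_n\sim\frac{\log^4k}{240\sqrt{15k}}\qquad\text{and}\qquad r_n\sim\Big(\frac{\gamma(\alpha-1)\log k}{2\sigma}\Big)^{\alpha}k^{1-\alpha/2}.
\end{equation}
\end{theorem}

\noindent For $\alpha\ge2$, put $\Phi_\alpha:=\Phi$ and $\psi_0(u):=-u^2/2$. For $1<\alpha<2$, let $\Phi_\alpha$ be the centered stable df with characteristic function $e^{\psi_0}$, where
\[
\psi_0(u):=\int_0^\infty(e^{iuy}-1-iuy)\,\alpha y^{-\alpha-1}dy=\int_0^\infty iu(e^{iuy}-1)\,y^{-\alpha}dy.
\]
In both cases $\phi_\alpha:=\Phi_\alpha'$.

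\begin{theorem}\label{T2}
Let $\gamma_1\ge\gamma_2$ and $k=O(n^{1-\epsilon})$ for some $\epsilon>0$. Assume that, for some $d_1,d_2>0$,
\begin{equation}\label{power}
x^{1/\gamma_1}\oF(x)=d_1+o(1/\log x),\qquad x^{1/\gamma_2}\oG(x)=d_2+o(1/\log x),\qquad x\to\infty.
\end{equation}
Then, with $r_n=1/\log k$ and uniformly in $x\in\mathbb R$,
\[
\PP\left(\frac k{b_n}\big(\hg-\theta(X_{n-k:n})\big)\le x\right)=\Phi_\alpha(x)+r_n\Psi(x)+o(r_n),
\]
where $b_n$ and $\Psi$ are as follows.

\noindent{\rm(i)} If $\gamma_1=\gamma_2$, then
\[
b_n^2=\frac{\gamma^2k}{12}\log^3\frac{k\log k}{3e},\qquad
\Psi(x)=3\int_0^\infty\{\phi(x)-\phi(x-y)+xy\phi(x)\one(y<1)\}\frac{dy}{y^2}.
\]

\noindent{\rm(ii)} If $\gamma_1>\gamma_2$, then
\[
b_n=\gamma k^a\{(1-a)\log k-1\},\qquad
\Psi(x)=\alpha^2\int_0^\infty\{\phi_\alpha(x)-\phi_\alpha(x-y)\}\frac{\log y}{y^{\alpha}}\,dy.
\]
\end{theorem}

\noindent In none of the five cases does $\Psi$ vanish identically, so the Kolmogorov distance to the limit law is equivalent to $r_n\sup|\Psi|$. When $\gamma_2\le2\gamma_1$, no further deterministic change of location and scale improves its order. Both facts are checked in Section \ref{sec44}.

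\begin{theorem}\label{T3}
Assume \eqref{RV}, \eqref{SO} with $\tau_1\le0$, and $\lambda_n:=\sqrt kA_1(t_n)=O(1)$.

\noindent{\rm(i)} If $\gamma_1<\gamma_2$ and $\lambda_n\to\lambda$, then \eqref{CLT} holds.

\noindent{\rm(ii)} If $\gamma_1<\gamma_2$ and $\bG$ satisfies the second-order condition with $\tau_2<0$, then, uniformly in $x$,
\begin{align*}
\PP\Big(\sqrt k(\hg-\gamma_1)-\frac{\lambda_n}{1-\tau_1}\le\sigma x\Big)={}&\Phi(x)+r_n\Psi(x)-\tfrac12\{D_1\oF(t_n)+D_2A_2(t_n)\}x\phi(x)\\
&+o\big(r_n+|\lambda_n|+\oF(t_n)+|A_2(t_n)|\big).
\end{align*}
Here $r_n$ and $\Psi$ are those of Theorem \ref{T1} and, with $\beta:=\gamma_1/\gamma_2$ and $J(s):=(1+s^2)/(1-s)^3$,
\[
D_1:=\frac{2\gamma^2a(1-a)}{\sigma^2(2-3a)^3},\qquad
D_2:=\frac1{\gamma_2\tau_2}\left\{\frac{1+\beta}{1+\beta-\tau_2\beta}-\frac{J(\beta+\tau_2\beta)}{J(\beta)}\right\}.
\]

\noindent{\rm(iii)} If $\gamma_1\ge\gamma_2$ and both second-order conditions hold with $\tau_1,\tau_2<0$, then the expansion of Theorem \ref{T2} holds with $\gamma_1$ in place of $\theta(X_{n-k:n})$.
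\end{theorem}

\noindent Part (ii) identifies the role of \eqref{add}. For power tails, $\oF(t_n)$ has order $(k/n)^{\gamma/\gamma_1}$. Thus \eqref{add} says exactly that the variance correction $D_1\oF(t_n)$ is $o(k^{-1/2})$, whereas asymptotic normality only needs it to tend to zero.

\section{\textbf{Illustration}}\label{sec3}

\noindent The simulations of Haouas et al.\ (2016) use the Burr tails $\oF(x)=(1+x^{4})^{-1/(4\gamma_1)}$ and $\oG(x)=(1+x^{4})^{-1/(4\gamma_2)}$, for which $p=1-a$, with $p=0.9$, $0.7$ and $0.55$. The table evaluates Theorems \ref{T1} and \ref{T2} in this model. Its entries are asymptotic, not Monte Carlo results.

\begin{center}\medskip
\begin{tabular}{ccl}\hline
$p$ & limit law & Kolmogorov distance to the limit\\\hline
$0.9$ & normal & $\sim ck^{-1/2}$ with $c\approx0.27$\\
$0.7$ & normal & $\sim ck^{-1/2}$ with $c\approx43$\\
$2/3$ & normal & of order $k^{-1/2}\log^4k$\\
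$0.55$ & normal & of order $k^{-1/9}(\log k)^{20/9}$\\
$1/2$ & normal & of order $1/\log k$\\
$<1/2$ & stable, index $1/(1-p)$ & of order $1/\log k$\\\hline
\end{tabular}\medskip
\end{center}

\noindent Letting $a\to0$ in Theorem \ref{T1}(i) gives $\Psi(x)=(1-x^2)\phi(x)/3$, the familiar term for the Hill estimator, with $c\approx0.13$. The rate $k^{-1/2}$ is lost as soon as one third of the data is truncated, well inside the range where \eqref{CLT} holds.

\section{\textbf{Proofs}}\label{sec4}

\noindent The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. Inequalities are meant for large $n$. We use two inequalities of Esseen (Petrov, 1975, Chapters III and V). Let $V$ have characteristic function $f$. Let $\widetilde F$ be a function of bounded variation, with limits $0$ and $1$ at $\mp\infty$, a bounded derivative and Fourier--Stieltjes transform $\widetilde f$. Then, for all $U>0$ and $d\ge0$, with an absolute constant $c$,
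\begin{align}
\sup_y|\PP(V\le y)-\widetilde F(y)|&\le c\int_{-U}^U\frac{|f(u)-\widetilde f(u)|}{|u|}\,du+\frac cU\sup|\widetilde F'|,\label{smooth}\\
\sup_y\PP(|V-y|\le d)&\le c\Big(d+\frac1U\Big)\int_{-U}^U|f(u)|\,du.\label{conc}
\end{align}
We also use the inequality $\EE|\sum V_i|^q\le2\sum\EE|V_i|^q$ of von Bahr and Esseen (1965), valid for independent centered rv's and $1\le q\le2$.

\subsection{The weighted log-excesses}
Put
\[
w(y):=\frac{\oG(t)}{\oG(y)},\qquad \kappa:=\frac{\oF(t)\oG(t)}{p\overline F(t)},
\]
so that $\omega_t=w/\kappa$. We often drop the index $t$ and the argument $X$, and we write $\ox:=1+|\xi|$. The function $\xi_t$ is nonpositive on $[t,te^{\theta(t)}]$ and then increases continuously and strictly to infinity. So $\xi_t^{-1}(y)$ is well defined for $y>0$, and $Q_t(y)=\overline F(\xi_t^{-1}(y))/\overline F(t)$. With $Z$ standard exponential, let
\[
\omega_\infty:=(1-a)e^{aZ},\qquad \xi_\infty:=\gamma e^{aZ}\{(1-a)Z-1\}.
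\]

\begin{lemma}\label{L1}
Assume \eqref{RV} and let $t\to\infty$.

\noindent{\rm(a)} Under $\PP_t$, $(\xi,\omega)\overset{\mathcal D}{\to}(\xi_\infty,\omega_\infty)$. Moreover $\kappa\to1/(1-a)$, $\xi\ge-c$ and $w\le c\,\ox$.

\noindent{\rm(b)} If also $y\to\infty$ and $t'/t\to1$, then $Q_{t'}(vy)/Q_t(y)\to v^{-\alpha}$, locally uniformly in $v>0$. For every $\epsilon>0$ there are $c,t_0,y_0$ such that
\begin{equation}\label{potter}
Q_t(vy)\le c\max(v^{-\alpha-\epsilon},v^{-\alpha+\epsilon})\,Q_t(y),\qquad t\ge t_0,\ y\ge y_0,\ v>0.
\end{equation}
In particular $Q_t(y)=y^{-\alpha+o(1)}$, and $\EE_t\ox^{\,q}=O(1)$ for $q<\alpha$.

\noindent{\rm(c)} If $\alpha>2$, then $\EE_t\xi^2\to\sigma^2$, $\EE_t\xi\omega\to\nu$ and $\int_t^\infty H_t^2\,d\omega_t\to D_1\sigma^2$. If $\alpha>3$, then $\EE_t\xi^3\to\mu_3$.
\end{lemma}

\begin{proof}
(a) Given $\mathbf X>t$, the rv $\log(\mathbf X/t)$ tends in law to $\gamma_1Z$, and $\theta(t)\to\gamma_1$ by Karamata's theorem. The convergence in \eqref{RV} is locally uniform, so
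\[
1/\kappa=\EE[1/w(\mathbf X)\mid\mathbf X>t]\to\EE e^{-\gamma_1Z/\gamma_2}=1-a.
\]
Hence $\overline F$ is regularly varying with index $-1/\gamma$, and $\log(X/t)$ tends in law to $\gamma Z$ under $\PP_t$. This gives the weak limit. On $[t,te^{\theta(t)+1}]$ the function $w$ is bounded, and beyond this interval $\omega\le\xi$. The two inequalities follow.

(b) Let $x:=\xi_t^{-1}(y)$. Then $x/t\to\infty$, so $\xi_{t'}(vx)/\xi_t(x)\to v^{1/\gamma_2}$ for each $v>0$. By monotonicity, $\xi_{t'}^{-1}(vy)/x\to v^{\gamma_2}$, and the first claim follows since $\gamma_2/\gamma=\alpha$. Consequently $2^{-\alpha-\epsilon}\le Q_t(2y)/Q_t(y)\le2^{-\alpha+\epsilon}$ for $t\ge t_0$ and $y\ge y_0$. Iteration and monotonicity give \eqref{potter} when $vy\ge y_0$. The case $vy<y_0$ reduces to $vy=y_0$, because $Q_t\le1\le cQ_t(y_0)$ by (a).

(c) By (a), (b) and uniform integrability, the three moments converge to those of $(\xi_\infty,\omega_\infty)$. These are computed from $\EE Z^je^{sZ}=j!/(1-s)^{j+1}$. If primes denote an independent copy, then $\int H_t^2d\omega_t=\EE_t[\xi\xi'\min(\omega,\omega')]$, which converges for the same reason. Since $\EE[\xi_\infty;Z>s]=\gamma se^{-(1-a)s}$, the limit is $\gamma^2a(1-a)\int_0^\infty s^2e^{-(2-3a)s}ds=D_1\sigma^2$.
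\end{proof}

\noindent Until the end of Section \ref{sec43}, we work under the assumptions of Theorem \ref{T1} if $\alpha>2$ and of Theorem \ref{T2} if $\alpha\le2$. We fix arbitrary deterministic sequences $t$ and $x$ such that
\begin{equation}\label{range}
\delta=\delta(t):=|n\overline F(t)/k-1|\le k^{-1/8},\qquad|x|\le\log k.
\end{equation}
Then $t/t_n\to1$. We write $r:=r_n$ and $Q:=Q_t$. We set $b:=\sqrt k\,\sigma(t)$ if $\alpha>2$, and $b:=b_n=k^{a+o(1)}$ if $\alpha\le2$. Finally $\chi(y):=\min(y^2,|y|^3)$.

\begin{lemma}\label{L2}
The assertions on $r_n$ at the end of Theorem \ref{T1} hold. Furthermore:

\noindent{\rm(a)} If $\alpha=3$, then $\frac k2\int_0^1y^2Q(by)dy\sim r$ and $kQ(b)=o(r)$. If $2<\alpha<3$, then $kQ(b)\sim r$. For all $\alpha>2$, $k\EE_t\chi(\ox/b)=O(r)$.

\noindent{\rm(b)} If $\alpha=2$, then $kQ(b)\sim3r$ and $k\EE_t\min(\xi^2/b^2,1)=1+o(r)$.

\noindent{\rm(c)} If $\alpha<2$, then $kQ(by)=y^{-\alpha}\{1+r\alpha^2\log y+o(r)(1+\log^2y)\}$, uniformly in $y\ge b^{-1/2}$.
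\end{lemma}

\begin{proof}
For $2<\alpha\le3$, Lemma \ref{L1}(b) gives $r=k^{1-\alpha/2+o(1)}$. For $2<\alpha<3$ it also gives $kQ(b)\sim r$. Let $\alpha=3$. Then $\sqrt k\,r=(2\sigma^3)^{-1}\int_0^{\sigma\sqrt k}y^2Q_{t_n}(y)dy\to\infty$ by Fatou's lemma, because $\EE\xi_\infty^3=\infty$. A range of $y$ on which $by$ is bounded thus contributes $O(k^{-1/2})=o(r)$ to the integral in (a), while $Q(by)\sim Q_{t_n}(\sigma\sqrt k\,y)$ when $by\to\infty$. This proves the equivalence in (a). By Fatou's lemma again, $\int_0^1y^2Q(by)dy/Q(b)\to\infty$, so $kQ(b)=o(r)$.

The last claim of (a) follows from $\EE_t\ox^{\,3}=O(1)$ if $\alpha>3$. Otherwise it follows from \eqref{potter} and
\[
k\EE_t\chi(\ox/b)\le ck^{-1/2}+ck\int_0^\infty\min(y,y^2)Q(by)dy.
\]

Now let $\alpha\le2$. Since $k=O(n^{1-\epsilon})$, we have $\log t\ge c\log k$. So the errors in \eqref{power} are $o(r)$, uniformly on $[t,\infty)$. There $\oG$ is a constant times $\oF^{\gamma_1/\gamma_2}(1+o(r))$, and integration gives $p\overline F=(1-a)\oF\,\oG\,(1+o(r))$. Also $\theta(t)=\int_1^\infty\oF(tv)/\oF(t)\,dv/v=\gamma_1+o(r)$. With $s=s(y):=\gamma^{-1}\log(\xi_t^{-1}(y)/t)$, we obtain, uniformly in $y\ge1$,
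\begin{equation}\label{param}
Q(y)=e^{-s}(1+o(r)),\qquad y=\gamma e^{as}\{(1-a)s-1\}(1+o(r)).
\end{equation}
For any $\alpha$, if the errors in \eqref{power} are only $o(1)$, the same argument gives \eqref{param} with $o(1)$ in place of $o(r)$. Then $Q_t(y)\sim\{\gamma(\alpha-1)y^{-1}\log y\}^\alpha$ as $t,y\to\infty$. This yields \eqref{explicit}, where $\sigma^2=15\gamma^2$ for $\alpha=3$, and the first claim of (b).

For $\alpha=2$, \eqref{param} shows that
\[
Q(y)=\gamma^2y^{-2}\{\log y-\log\log y-\log\gamma-1+o(1)\}^2(1+o(r)),\qquad y,n\to\infty.
\]
Integrating in the variable $\log y$, we get
\begin{align*}
\EE_t\min(\xi^2,b^2)&=2\int_0^byQ(y)dy+O(1)\\
&=\frac{2\gamma^2}3\Big(\log b-\log\log b-\log\gamma-\frac12\Big)^3(1+o(r)).
\end{align*}
The expression being cubed equals $\frac12\log(k\log k/(3e))+o(1)$, which completes (b).

For $\alpha<2$ and $y\ge b^{-1/2}$, write $s(by)=\log k+d$ and $v:=1+d/(\log k-(1-a)^{-1})$. Since $s(by)\sim\alpha\log(by)$, we have $v\ge1/3$, and so $|\log v|\le cr|d|$. By \eqref{param}, $y=e^{ad}v(1+o(r))$. Hence $d=\alpha(1+O(r))\log y+o(r)$ and $kQ(by)=y^{-\alpha}v^\alpha(1+o(r))$. Now (c) follows from $|v^\alpha-1-\alpha(v-1)|\le c(v-1)^2$.
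\end{proof}

\subsection{Reduction to a sum of independent variables}
In this subsection and the next, we condition on $X_{n-k:n}=t$. After relabelling, the pairs $(X_i,Y_i)$ are then independent. The first $k$ have the law of $(X,Y)$ given $X>t$, the next one has $X_{k+1}=t$, and the others have the law of $(X,Y)$ given $X<t$. In all cases $\PP(Y_i\ge y\mid X_i)=\oG(y)/\oG(X_i)$ for $y\ge X_i$. Almost surely there are no ties.

For $y\ge t$, let $\Lambda:=\log w$ and
\[
R_i(y):=\one(X_i\le y\le Y_i),\quad N_i(y):=\one(t<Y_i\le y),\quad M_i(y):=N_i(y)-\int_t^yR_i\,d\Lambda.
\]
Take the filtration generated by the $N_i$, with all the $X_i$ and $\one(Y_i\ge t)$ known at time $t$. The $R_i$ are predictable, and the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=R_i\,d\Lambda$. For a set $B$ of indices, $R_B,N_B,M_B$ denote sums over $B$, and $\rho_B:=\EE R_B$. The subscript is omitted when $B=\{1,\dots,n\}$; in particular $R=nC_n$, and $N$ now denotes a counting process. Direct computation gives $\rho=\mu/w$, where
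\[
\mu(y):=m+k\kappa\,\frac{\bF(y)-\bF(t)}{\oF(t)},\qquad m:=1+(n-k-1)\frac{C(t)}{F(t)}.
\]
Since $C(t)=\kappa\overline F(t)\bF(t)/\oF(t)$, we have, uniformly in $y\ge t$,
\begin{equation}\label{mu}
\mu(y)=\frac{k\kappa\,\bF(y)}{\oF(t)}\big(1+O(\delta+k^{-1})\big),\qquad m\le\mu\le2m,\qquad\varepsilon:=\frac km\to0.
\end{equation}

Put $z:=xb/k$, which tends to $0$, and $h:=\xi-z\omega$. Then $|h|\le c\,\ox$ and $\EE_th=-z$. Let $H(y):=\EE_t[h;X>y]$ and $\overline H(y):=\EE_t[\,\ox;X>y]$. We define $W:=\sum_{i=1}^nW_i$, where, if $\alpha>2$,
\[
W_i:=\frac{(h(X_i)+z)\one(i\le k)+\eta_i}{b},\qquad\eta_i:=\int_t^\infty\frac{kH}{\rho}\,dM_i,
\]
and $W_i:=b^{-1}\xi(X_i)\one(i\le k)$ if $\alpha\le2$. The $W_i$ are independent and centered. We note that, for $v\ge t$,
\begin{equation}\label{Hbar}
\int_t^\infty\overline H(y\vee v)^2dw(y)\le\EE_t[\,\ox\,\ox'\min(w,w');X>v,X'>v]\le c\,\big(\EE_t[\,\ox^{\,3/2};X>v]\big)^2.
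\end{equation}
Finally, split $\{1,\dots,n\}$ into four fixed blocks $B_1,\dots,B_4$, each containing at least $k/5$ of the indices $1,\dots,k$.

\begin{lemma}\label{L3}
There are an event $\mathcal G$ with $\PP(\mathcal G^c)=o(r)$ and nonnegative rv's $\Delta_1,\dots,\Delta_4$ with the following properties. Each $\Delta_l$ depends only on the pairs outside $B_l$, and $\EE\Delta_l=o(r)$. On $\mathcal G$, the inequalities $\hg\le\theta(t)+z$ and $W\le x$ are equivalent unless $|W-x|\le\Delta_1+\dots+\Delta_4$.
\end{lemma}

\begin{proof}
\emph{Step 1: the event $\mathcal G$.} Let $L:=\varepsilon^{-1/2}$ if $\alpha>2$ and $L:=\log k$ otherwise. Put $T:=\xi^{-1}(Lb)$ and $V:=k\EE_t[\,\ox^{\,2};X\le T]$. Then
\begin{equation}\label{three}
kQ(Lb)=o(r),\qquad w(T)/m\le cLb/m=o(r),\qquad V/(bm)=o(r).
\end{equation}
Indeed, for $\alpha>2$ the first quantity is $O(r/L^2)$ by Lemma \ref{L2}(a), and the other two are $O(\sqrt{\varepsilon/k})$. For $\alpha\le2$, the first is $O(L^{-q})$ for all $q<\alpha$ by \eqref{potter}. The other two are at most $k^{a-1+o(1)}$, because $V\le ck(Lb)^{2-q}$ for all $q<\alpha$.

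Let $\mathcal G$ be the event on which
\[
\max_iX_i\le T,\qquad\sum_{i\le k}w(X_i)\le\frac m8,\qquad R(t)\le2m,\qquad R\ge\frac m{4w}\ \text{ on }[t,T].
\]
The first requirement fails with probability at most $kQ(Lb)$. The sum $\sum_{i\le k}w(X_i)\one(X_i\le T)$ has mean $o(m)$ and variance at most $cV$, so it exceeds $m/8$ with probability at most $cV/m^2$. By Chebyshev's inequality, $\PP(R(t)>2m)\le1/m$.

For the last requirement, note that $R\ge R^0:=\sum_{i>k}R_i$. The process $R^0$ is nonincreasing, with mean $m/w$ and variance at most $m/w$. Take $y_0=T$ and points $y_j$ with $w(y_j)=2^{-j}w(T)$, as long as this is at least $1$. With probability at least $1-8w(T)/m$, we have $R^0(y_j)\ge m/(2w(y_j))$ for all $j$. This implies $R\ge m/(4w)$ on $[t,T]$. Thus $\PP(\mathcal G^c)=o(r)$ by \eqref{three}. On $\mathcal G$ we have $R\ge\rho/8\ge2$ on $[t,T]$.\smallskip

\emph{Step 2: the weights.} We work on $\mathcal G$. The ratio $\bF_n/R$ does not jump at the points $X_i>t$, and it is multiplied by $(1-1/R(Y_j))^{-1}$ just after each $Y_j\in(t,T)$. Hence, for $t<y\le T$,
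\[
\frac{\bF_n(y)}{R(y)}=\frac{\bF_n(t)}{R(t)}\,w(y)e^{\Xi(y)},\qquad\Xi(y):=-\int_{(t,y)}\log\Big(1-\frac1R\Big)dN-\Lambda(y).
\]
Since $\bF_n(t)\ge1-\sum_{i\le k}1/R(X_i)\ge1/2$, this identity gives $e^{\Xi}\le16$. It also shows that
\begin{equation}\label{S}
\hg\le\theta(t)+z\iff S:=\sum_{i\le k}h(X_i)e^{\Xi(X_i)}\le0.
\end{equation}
In the rest of this step, integrals are over $(t,y)$. Let $\Xi_1(y):=\int dM/\rho$. On $(-\infty,\log16]$, the function $v\mapsto e^v-1-v$ is Lipschitz and at most $cv^2$. Comparing its values at $\Xi$ and $\min(\Xi_1,\log 16)$, we get
\[
|e^\Xi-1-\Xi_1|\le c\,(\Xi_1^2+|\Xi-\Xi_1|).
\]
Moreover $|\Xi-\int dM/R|\le\int dN/R^2$ and
\[
\frac1R=\frac1\rho-\frac{R-\rho}{\rho^2}+\frac{(R-\rho)^2}{\rho^2R}.
\]
It follows that $|e^\Xi-1-\Xi_1|\le c\sum_{B,B'}\Theta_{BB'}$ on $(t,T]$, where $B,B'$ run over the four blocks and
\begin{align*}
\Theta_{BB'}(y):={}&\Big(\int\frac{dM_{B'}}\rho\Big)^2+\Big|\int\frac{R_B-\rho_B}{\rho^2}\,dM_{B'}\Big|\\
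&+\int\Big\{\frac{(R_B-\rho_B)^2}{\rho^3}+\frac1{\rho^2}\Big\}(dN_{B'}+R_{B'}d\Lambda).
\end{align*}

We now take expectations, without restricting to $\mathcal G$. Condition on $X_i=y\le T$ for some $i\le k$. Then $R_i$ and $N_i$ vanish on $(t,y)$, and the other pairs keep their laws. Fix a point of $(t,y)$. There $\EE R_{B'}\le\rho$. If we condition also on $R_j=1$, then $R_B$ has variance at most $\rho$ and mean within $1$ of $\rho_B$. Summing over $j\in B'$ gives $\EE[(R_B-\rho_B)^2R_{B'}]\le(\rho+1)\rho\le2\rho^2$. Also $\int\rho^{-j}d\Lambda\le(w(y)/m)^j$ for $j=1,2$. The martingale isometry and the compensation formula therefore yield
\begin{equation}\label{Theta}
\EE[\Theta_{BB'}(X_i)\mid X_i=y]\le c\,w(y)/m.
\end{equation}

Call a nonnegative rv \emph{negligible} if it depends on at most three blocks and has expectation $o(rb)$. Put $h_T(y):=h(y)\one(t<y\le T)$. For blocks $A,B,B'$, the rv $\sum_{i\in A}|h_T(X_i)|\Theta_{BB'}(X_i)$ has expectation at most $cV/m$, so it is negligible by \eqref{three}. Since $kz=xb$, we have shown that on $\mathcal G$
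\begin{equation}\label{S2}
S=\sum_{i\le k}(h(X_i)+z)-xb+\sum_{i\le k}h_T(X_i)\Xi_1(X_i),
\end{equation}
up to an error bounded by the sum of a fixed number of negligible rv's.\smallskip

\emph{Step 3: the case $\alpha>2$.} For a block $A$, let $k_A$ be the number of its indices not exceeding $k$, and let $\widehat H_A(y):=\sum_{i\in A}h_T(X_i)\one(X_i>y)$. By Fubini's theorem, the right side of \eqref{S2} equals
\[
b(W-x)+\sum_{A,B}U_{AB},\qquad U_{AB}:=\int_t^\infty\frac{\widehat H_A-k_AH}{\rho}\,dM_B.
\]
The integrand is known at time $t$, so
\[
\EE U_{AB}^2=\int_t^\infty\sum_{j\in B}\EE[(\widehat H_A-k_AH)^2R_j]\,\frac{d\Lambda}{\rho^2}.
\]
Given $R_j(y)=1$, the pair $j$ does not contribute to $\widehat H_A(y)$, which is then a sum of $k_A$ or $k_A-1$ independent copies of $h_T(X)\one(X>y)$. Its variance is at most $ck\EE_t[\,\ox^{\,2};y<X\le T]$. Its mean differs from $k_AH(y)$ by at most $c\overline H(y)+ck\overline H(y\vee T)$. Using $d\Lambda/\rho\le dw/m$, \eqref{Hbar} and Lemma \ref{L2}(a), we obtain
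\begin{align*}
\EE U_{AB}^2&\le\frac cm\Big\{k\EE_t[\,\ox^{\,3};X\le T]+1+\big(k\EE_t[\,\ox^{\,3/2};X>T]\big)^2\Big\}\\
&\le\frac cm\{Lb^3r+1+b^3r^2\}\le c\,b^2r\,\frac{Lb}m=o(r^2b^2).
\end{align*}
So each $|U_{AB}|$ is negligible.\smallskip

\emph{Step 4: the case $\alpha\le2$.} The right side of \eqref{S2} differs from $b(W-x)$ by at most
\[
\sum_A\Big|z\sum_{i\in A,\,i\le k}(\omega(X_i)-1)\Big|+\sum_{A,B}\ \sum_{i\in A,\,i\le k}|h_T(X_i)|\,\Big|\int_{(t,X_i)}\frac{dM_B}\rho\Big|.
\]
For $1<q<\alpha$, the von Bahr--Esseen inequality bounds the expectation of each term of the first sum by $cb|x|k^{1/q-1}=o(rb)$. By \eqref{Theta}, the term indexed by $A,B$ has expectation at most $ckm^{-1/2}\EE_t[\,\ox^{\,3/2};X\le T]$. This is $O(\sqrt k)$ if $\alpha>3/2$, and at most $k^{(3a-1)/2+o(1)}$ otherwise. Both are $o(rb)$; for $\alpha=2$, note that $rb$ has order $\sqrt{k\log k}$.\smallskip

In both cases, $|S-b(W-x)|$ is bounded on $\mathcal G$ by the sum of a fixed number of negligible rv's. Assign each of them to a block on which it does not depend, and let $b\Delta_l$ be the sum of those assigned to $B_l$. In view of \eqref{S}, the lemma is proved.
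\end{proof}

\subsection{Expansion of the sum}\label{sec43}

\begin{lemma}\label{L4}
We have $\PP(W\le x)=\Phi_\alpha(x)+r\Psi(x)+o(r+\delta)$. Moreover, for $1\le l\le4$ and uniformly in $d\ge0$,
\begin{equation}\label{anti}
\sup_y\PP\Big(\Big|\sum_{i\in B_l}W_i-y\Big|\le d\Big)\le cd+o(r).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: moments for $\alpha>2$.} We have $|kH/\rho|\le c\varepsilon w\overline H\le c\varepsilon\EE_t\ox^{\,2}\le c\varepsilon$. Hence $|\eta_i|\le c\varepsilon\one(Y_i>t)(1+\int_t^\infty R_i\,d\Lambda)$, and the last integral is standard exponential given $Y_i>t$. The expected number of $i$ with $Y_i>t$ is $m+k$. Therefore
\begin{equation}\label{eta}
\max_i\EE\eta_i^2\le c\varepsilon^2,\qquad\sum_i\EE|\eta_i/b|^3\le c\varepsilon^2k^{-1/2}=o(r).
\end{equation}
Each $\eta_i$ is centered given $X_i$, so $s^2:=\operatorname{Var}W$ satisfies
\[
\sigma^2(t)s^2=\EE_t\{\xi-z(\omega-1)\}^2+k\int_t^\infty H^2\frac{dw}\mu.
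\]
By \eqref{Hbar}, replacing $H$ by $H_t$ changes the last term by $O(\varepsilon|z|)$. By \eqref{mu}, it then equals the second term of \eqref{sigt}, up to $O(\varepsilon\delta+k^{-1})$. Since $z=x\sigma(t)/\sqrt k$, Lemma \ref{L1}(c) gives
\begin{equation}\label{s2}
s^2=1-\frac{2x(\nu+o(1))}{\sigma\sqrt k}+O(\varepsilon\delta+k^{-1})\to1.
\end{equation}
For $\alpha\le2$ we simply set $s:=1$.\smallskip

\emph{Step 2: characteristic functions.} Let $f_i$ be the characteristic function of $W_i/s$. Let $\Psi^\circ$ be $\Psi$, except that in Theorem \ref{T1}(i) we remove the term containing $\nu$. The derivatives of $\phi_\alpha$ are bounded and integrable. So $\Psi^\circ$ has bounded variation and a bounded derivative, and it vanishes at $\pm\infty$. Write its Fourier--Stieltjes transform as $\psi e^{\psi_0}$. The function $\psi$ is obtained from the formula for $\Psi^\circ$ by the substitutions
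\begin{equation}\label{subst}
(1-x^2)\phi(x)\mapsto(iu)^3,\qquad x\phi(x)\mapsto u^2,\qquad\phi_\alpha(x)-\phi_\alpha(x-y)\mapsto iu(e^{iuy}-1).
\end{equation}
Let $\ell$ equal $3$, $5/2$ or $2$ according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. We claim that, for all real $u$,
\begin{equation}\label{cf}
\sum_j(f_j(u)-1)=\psi_0(u)+r\psi_n(u),\qquad\psi_n(u)\to\psi(u),\qquad|\psi_n(u)|\le c(|u|+|u|^\ell).
\end{equation}

Suppose that $\alpha>2$, and let $g(y):=e^{iy}-1-iy+y^2/2$. Then $r\psi_n(u)=\sum_j\EE g(uW_j/s)$. We have $|g|\le\chi$, $|g'(y)|\le2\min(|y|,y^2)$ and $\chi(uy)\le(u^2+|u|^3)\chi(y)$. By distinguishing whether $|y'|\le\epsilon|y|$ or not, we get
\[
|g(y+y')-g(y)|\le8\epsilon\chi(y)+c_\epsilon\chi(y'),\qquad0<\epsilon<1.
\]
By Lemma \ref{L2}(a), \eqref{eta} and $z\to0$,
\[
k\EE_t\chi(\xi/b)=O(r),\qquad\sum_j\EE\chi\big(W_j-\one(j\le k)\xi(X_j)/b\big)=o(r).
\]
These facts give the bound in \eqref{cf}. They also give $r\psi_n(u)=k\EE_tg(u'\xi/b)+o(r)$ for fixed $u$, where $u':=u/s\to u$. If $\alpha>3$, the uniform integrability of $|\xi|^3$ shows that $\psi_n(u)\to(iu)^3\mu_3/(6\sigma^3)$. If $\alpha\le3$, the negative values of $\xi$ contribute $O(k^{-1/2})=o(r)$, so that
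\[
r\psi_n(u)=\int_0^\infty iu'(e^{iu'y}-1-iu'y)\,kQ(by)\,dy+o(r).
\]
For $\alpha=3$, the factor in front of $kQ(by)$ is $\frac12(iu')^3y^2\one(y<1)+O(\min(y,y^3))$. So $\psi_n(u)\to(iu)^3$ by \eqref{potter} and Lemma \ref{L2}(a). For $2<\alpha<3$, we have $kQ(by)/r\to y^{-\alpha}$, and \eqref{potter} allows dominated convergence.

Suppose that $\alpha=2$. By Lemma \ref{L2}(b),
\begin{align*}
k(f_1(u)-1)={}&-\frac{u^2}2(1+o(r))+\int_0^\infty\{iu(e^{iuy}-1)+u^2y\one(y<1)\}\,kQ(by)\,dy\\
&+O(k|u/b|^{5/2}),
\end{align*}
where the last term comes from the negative values of $\xi$ and is $o(r)|u|^{5/2}$. The expression in braces is bounded by $c|u|^{5/2}y^{3/2}$ for $y<1$ and by $2|u|$ for $y\ge1$. Since $kQ(by)/r\to3y^{-2}$, \eqref{cf} follows from \eqref{potter}.

Suppose that $\alpha<2$. Then
\[
k(f_1(u)-1)=\int_0^\infty iu(e^{iuy}-1)\,kQ(by)\,dy+O(u^2k/b^2),\qquad k/b^2=o(r).
\]
For $q<\alpha$ close to $\alpha$, the range $y<b^{-1/2}$ contributes at most $cu^2kb^{-q}b^{-(2-q)/2}=o(r)u^2$. It also contributes $o(r)u^2$ to the integral defining $\psi_0+r\psi$. On the remaining range, Lemma \ref{L2}(c) gives \eqref{cf}, because
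\[
\int_0^\infty|u|\min(2,|u|y)\,y^{-\alpha}(1+\log^2y)\,dy\le c(|u|+u^2).
\]

\emph{Step 3: inversion.} Fix $K\ge1$. Put $u_n:=c_0/r$, with $c_0$ small, if $\alpha>2$, and $u_n:=K/r$ otherwise. Let $|u|\le u_n$. If $\alpha>2$, then $\max_j|f_j-1|\le cu^2/k\le1/2$ and $\sum_j|f_j-1|^2\le cu^4/k\le cr^2u^4$. If $\alpha\le2$, then $\sum_j|f_j-1|^2\le|u|k^{-1+o(1)}$ by \eqref{cf}. Taking logarithms, we find
\[
f:=\prod_jf_j=\exp(\psi_0+r\widetilde\psi_n)\quad\text{on }[-u_n,u_n],
\]
where $\widetilde\psi_n$ has the two properties of $\psi_n$ stated in \eqref{cf}. On this interval $r|\widetilde\psi_n|\le1+\frac12|\operatorname{Re}\psi_0|$. For $\alpha>2$ this holds by the choice of $c_0$. For $\alpha\le2$ it holds because $\operatorname{Re}\psi_0=-c|u|^\alpha$ and $\ell-\alpha<1$. Hence $|f-e^{\psi_0}|/r\le c(|u|+|u|^\ell)e^{\operatorname{Re}\psi_0/2}$, and dominated convergence gives
\begin{equation}\label{int}
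\int_{-u_n}^{u_n}\frac{|f-e^{\psi_0}(1+r\psi)|}{|u|}\,du=o(r).
\end{equation}

For $\alpha>2$ we must extend the range to $|u|\le K/r$. By \eqref{eta}, $bW_1$ tends in law to the absolutely continuous rv $\xi_\infty$. Let $\zeta$ be the difference of two independent copies of $bW_1$. For $|v|\le1$,
\[
1-|\EE e^{ivbW_1}|^2\ge\tfrac13v^2\,\EE[\zeta^2;|\zeta|\le1]\ge cv^2.
\]
On compact sets not containing $0$, $|\EE e^{ivbW_1}|$ stays away from $1$. Since $K/(rbs)\le cK$, we deduce that
\begin{equation}\label{decay}
|f_1(u)|^k\le e^{-cu^2}+e^{-c_Kk},\qquad|u|\le K/r,
\end{equation}
where $c_K>0$ and $c$ does not depend on $K$. As $|f|\le|f_1|^k$, relation \eqref{int} holds with $K/r$ in place of $u_n$. Applying \eqref{smooth} and letting $K\to\infty$, we obtain for every $\alpha$
\[
\PP(W\le x)=\Phi_\alpha(x/s)+r\Psi^\circ(x/s)+o(r).
\]
This is the first assertion if $\alpha\le2$. If $\alpha>2$, then $\Psi^\circ(x/s)-\Psi^\circ(x)\to0$, and \eqref{s2} with the mean value theorem gives
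\[
\Phi(x/s)=\Phi(x)+\frac{\nu x^2\phi(x)}{\sigma\sqrt k}+o(k^{-1/2}+\delta).
\]
The middle term restores $\Psi$ when $\alpha>3$, and is $o(r)$ when $\alpha\le3$.

Finally, the characteristic function of $\sum_{i\in B_l}W_i/s$ has modulus at most $|f_1|^{k/5}$. The integral of this bound over $|u|\le K/r$ is at most $c+o(1)$, with $c$ independent of $K$. This follows from \eqref{decay} if $\alpha>2$, and from $|f_1|^k\le e^{1+\operatorname{Re}\psi_0/2}$ if $\alpha\le2$. By \eqref{conc}, the left side of \eqref{anti} is at most $c(d+r/K)$ for large $n$. Since $K$ is arbitrary, \eqref{anti} follows.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}\label{sec44}
Given $X_{n-k:n}=t$, condition further on the pairs outside $B_l$ and apply \eqref{anti}. This gives
\[
\PP(|W-x|\le4\Delta_l)\le c\,\EE\Delta_l+o(r)=o(r).
\]
By Lemmas \ref{L3} and \ref{L4},
\[
\PP\big(\hg\le\theta(t)+xb/k\mid X_{n-k:n}=t\big)=\Phi_\alpha(x)+r_n\Psi(x)+o(r_n+\delta(t)).
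\]
The sequences $t$ and $x$ were arbitrary, so this holds uniformly over the range \eqref{range}.

The rv $\overline F(X_{n-k:n})$ has the beta distribution with parameters $k+1$ and $n-k$, whence $\EE\delta^2(X_{n-k:n})=O(1/k)$. Therefore
\[
\EE\delta(X_{n-k:n})=O(r_n),\qquad\PP(\delta(X_{n-k:n})>k^{-1/8})=O(k^{-3/4})=o(r_n).
\]
Integrating over $t$ proves both expansions for $|x|\le\log k$. They extend to all $x$ by monotonicity, because $\Psi(\pm\infty)=0$ and $\Phi_\alpha(-\log k)+1-\Phi_\alpha(\log k)=o(r_n)$. For $\alpha<2$, the last relation holds since $\Phi_\alpha$ has a finite mean.\hfill$\square$\medskip

\noindent We now check the two facts stated after Theorem \ref{T2}. If $\alpha>3$, then $\Psi(0)>0$. If $\alpha\le3$, then $\psi$ is not a real linear combination of $iu$ and $\psi_0(u)$. Indeed, by \eqref{subst}, for $u>0$ its imaginary part is a nonzero multiple of $u^\alpha$ when $2\le\alpha\le3$, and $\psi(u)=u^\alpha\{\psi(1)-\alpha^2\psi_0(1)\log u\}$ when $\alpha<2$. So $\Psi$ is not a linear combination of $\phi_\alpha(x)$ and $x\phi_\alpha(x)$, and in particular $\Psi\ne0$. Suppose that, along a subsequence, $\Phi_\alpha(v_nx+v_n')=\Phi_\alpha(x)+r_n\Psi(x)+o(r_n)$ for all $x$. Two values of $x$ show that $|v_n-1|+|v_n'|=O(r_n)$. Taylor's formula would then make $\Psi$ such a combination, a contradiction.

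\subsection{Proof of Theorem \ref{T3}}
By Theorem 2.3.9 in de Haan and Ferreira (2006), \eqref{SO} implies that there is $\widetilde A_1\sim A_1$ such that, for every $\epsilon>0$ and uniformly in $v\ge1$,
\begin{equation}\label{drees}
\frac{\oF(tv)}{\oF(t)}=v^{-1/\gamma_1}\left\{1+\widetilde A_1(t)\Big(\frac{v^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}+o(1)\,v^{\tau_1/\gamma_1+\epsilon}\Big)\right\},\qquad t\to\infty.
\end{equation}
Integration against $dv/v$ gives $\theta(t)-\gamma_1\sim A_1(t)/(1-\tau_1)$. The function $|A_1|$ is regularly varying. So, uniformly over the $t$ with $\delta(t)\le k^{-1/8}$,
\begin{equation}\label{bias}
\sqrt k(\theta(t)-\gamma_1)=\frac{\lambda_n}{1-\tau_1}+o(|\lambda_n|).
\end{equation}
Recall that $X_{n-k:n}$ lies in this range with probability $1-o(r_n)$. Part (i) now follows from Theorem \ref{T1} and $\sigma(t)\to\sigma$.

For (ii), write
\[
\EE_t\xi^2=\EE[1/w(\mathbf X)\mid\mathbf X>t]\;\EE\big[w(\mathbf X)\{\log(\mathbf X/t)-\theta(t)\}^2\mid\mathbf X>t\big].
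\]
Since $\tau_2<0$, the analogue of \eqref{drees} for $\bG$ gives, uniformly in $v\ge1$,
\[
w(tv)^{\pm1}=v^{\pm1/\gamma_2}\left\{1\mp A_2(t)\Big(\frac{v^{\tau_2/\gamma_2}-1}{\gamma_2\tau_2}+o(1)\Big)\right\}.
\]
We insert this in both expectations. In the resulting explicit terms we replace $\theta(t)$ by $\gamma_1$ and $\mathbf X/t$ by $e^{\gamma_1Z}$. An integration by parts and \eqref{drees} show that the error is $O(|A_1(t)|)$, because $1/\gamma_2<1/\gamma_1$. Now $\EE e^{sZ}=1/(1-s)$, $\EE e^{sZ}(Z-1)^2=J(s)$ and $\sigma^2=\gamma_1^2J(\beta)/(1+\beta)$. Together with \eqref{sigt} and Lemma \ref{L1}(c), this yields
\begin{equation}\label{var}
\frac{\sigma^2(t)}{\sigma^2}=1+D_1\oF(t)+D_2A_2(t)+o\big(\oF(t)+|A_2(t)|\big)+O(|A_1(t)|).
\end{equation}
When $\delta(t)\le k^{-1/8}$, regular variation lets us replace $t$ by $t_n$ on the right side, and $A_1(t_n)=o(|\lambda_n|)$. The event in (ii) is the event of Theorem \ref{T1} at the point
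\[
\frac1{\sigma(t)}\Big\{\sigma x+\frac{\lambda_n}{1-\tau_1}-\sqrt k(\theta(t)-\gamma_1)\Big\},\qquad t=X_{n-k:n}.
\]
By \eqref{bias} and \eqref{var}, with probability $1-o(r_n)$ this point lies between two deterministic numbers, both of the form
\[
x\Big\{1-\tfrac12\big(D_1\oF(t_n)+D_2A_2(t_n)\big)+o\big(|\lambda_n|+\oF(t_n)+|A_2(t_n)|\big)\Big\}+o(|\lambda_n|).
\]
Applying Theorem \ref{T1} at these two numbers and expanding $\Phi$ proves (ii).

For (iii), second-order conditions with negative parameters imply \eqref{power}, even with errors $O(x^{-\epsilon})$ for some $\epsilon>0$ (Hua and Joe, 2011, Lemma 3). By regular variation, $|A_1(t_n)|\ge(k/n)^c$, so $\lambda_n=O(1)$ forces $k=O(n^{1-\epsilon})$ for some $\epsilon>0$. Thus Theorem \ref{T2} applies. By \eqref{bias}, the change of centering shifts the statistic by $O(\sqrt k/b_n)=o(r_n)$, outside an event of probability $o(r_n)$. This does not affect the expansion.\hfill$\square$\bigskip

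\noindent\textbf{Concluding note}\medskip

\noindent The asymptotic normality of the Lynden-Bell integral estimator with a random threshold requires no restriction on $k$ beyond the usual bias condition. The accuracy of the approximation is governed by the ratio $\gamma_2/\gamma_1$. It is classical above $2$, slower between $1$ and $2$, and logarithmic at or below $1$. The expansions concern the estimator standardized with the true parameters. Studentization changes the leading terms and is not treated here.

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

von Bahr, B., Esseen, C.-G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Benchaira, S., Meraghni, D., Necir, A., 2016a. Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} 19, 219--251.

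Benchaira, S., Meraghni, D., Necir, A., 2016b. Kernel estimation of the tail index of a right-truncated Pareto-type distribution. \emph{Statist. Probab. Lett.} 119, 186--193.

B\"orgers, C., Greengard, C., 2018. Slow convergence in generalized central limit theorems. \emph{C. R. Math.} 356; arXiv:1711.03456.

Chen, L.H.Y., Shao, Q.-M., 2007. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.

Cheng, S., Pan, J., 1998. Asymptotic expansions of estimators for the tail index with applications. \emph{Scand. J. Statist.} 25, 717--728.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \emph{TEST} 24, 207--227.

de Haan, L., Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction.} Springer.

de Haan, L., Peng, L., 1999. Exact rates of convergence to a stable law. \emph{J. London Math. Soc.} 59, 1134--1152.

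Haeusler, E., Segers, J., 2007. Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator. \emph{Bernoulli} 13, 175--194.

Hall, P., 1982. \emph{Rates of Convergence in the Central Limit Theorem.} Pitman.

Haouas, N., Necir, A., Brahimi, B., 2019. Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. \emph{J. Stat. Theory Pract.} 13.

Haouas, N., Necir, A., Meraghni, D., Brahimi, B., 2016. A Lynden-Bell integral estimator for the tail index of right-truncated data with a random threshold. arXiv:1611.05147.

He, S., Yang, G.L., 1998. Estimation of the truncation probability in the random truncation model. \emph{Ann. Statist.} 26, 1011--1027.

Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

Hua, L., Joe, H., 2011. Second order regular variation and conditional tail expectation of multiple risks. \emph{Insurance Math. Econom.} 49, 537--546.

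Hwang, Y.-T., 2001. Edgeworth expansions for the product-limit estimator under left-truncation and right-censoring with the bootstrap. \emph{Statist. Sinica} 11, no.~4.

Keiding, N., Gill, R.D., 1990. Random truncation models and Markov processes. \emph{Ann. Statist.} 18, 582--602.

Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. \emph{Monthly Notices Roy. Astronom. Soc.} 155, 95--118.

Mancer, S., Necir, A., Benchaira, S., 2021. Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

Petrov, V.V., 1975. \emph{Sums of Independent Random Variables.} Springer.

Woodroofe, M., 1985. Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.
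\par}
\end{document}
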